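\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}

\title{Multigrid methods of almost linear cost for stable nonsymmetric and indefinite systems with piecewise Lipschitz stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of compatible transfer operators tells us when a given multigrid hierarchy converges for a nonsymmetric and indefinite matrix $A$. It leaves open whether an affordable hierarchy exists. We construct one for every nonsingular matrix given by a stencil of fixed radius and block size on a periodic Cartesian grid with $N=n^d$ points, where $n$ is a power of two. Nothing is assumed about symmetry, definiteness, ellipticity or the characteristics. Given a lower bound $t>0$ for the smallest singular value, one cycle reduces the error in the $A^HA$-norm by the factor $3/4$. For every fixed $\eps>0$, the setup and one cycle take $O\big((n+\norm{A}/t)^\eps(N+V(A)/t)\big)$ operations in exact arithmetic, where $V(A)$ measures how much the stencil changes from point to point. In particular, every system with bounded, piecewise Lipschitz stencils that satisfies the first-order stability bound $\norm{A^{-1}}=O(n)$ can be solved in $O(N^{1+\eps})$ operations per digit of the residual, whatever its type and its boundary and interface conditions. The cycle uses several coarse grids per level and Chebyshev acceleration.
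\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of a multigrid method is to solve a sparse system $Au=f$ with work roughly proportional to the number of unknowns. If $A$ is Hermitian positive definite (HPD), the coarse-grid correction is an orthogonal projection in the energy norm. This fact underlies most of the convergence theory, including McCormick's V-cycle bound \cite{McC}.

For nonsymmetric and indefinite matrices the correction is in general oblique. Lower-order perturbations of elliptic problems can still be treated if the coarsest grid is fine enough \cite{BKP}. Manteuffel and Southworth \cite{MS} proved W-cycle convergence from approximation properties and a stability condition. In \cite{SM} they introduced \emph{compatible} transfer operators, for which the correction is orthogonal in the inner product of some HPD matrix $B$. Nabben and Rooch determined optimal compatible operators for arbitrary $B$ in \cite{NRa}, and extended McCormick's bound to this setting in \cite{NRb}.

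These results apply to very general matrices, but they do not bound the work. The optimal operators consist of eigenvectors, and the V-cycle bound assumes a smoothing property on every level. So the following question remains. For which nonsymmetric and indefinite matrices is there a hierarchy that converges uniformly and is also cheap to build and to apply?

Almost linear solvers are known for matrices with special structure, such as symmetric diagonally dominant matrices \cite{ST} and directed Laplacians \cite{CKP}. Some slightly larger classes are already as hard as general linear systems \cite{KZ}. Now consider a stable discretization of a first-order system on a grid with $n^d$ points, $d\ge2$, scaled so that $\norm{A}=O(1)$ and $\norm{A^{-1}}=O(n)$. Conjugate gradients on the normal equations take $O(n^{d+1})$ operations per digit, and classical nested dissection \cite{Geo} takes $O(n^{3d-3})$. For the Helmholtz equation, wave-ray multigrid \cite{BL,LMMR} and sweeping \cite{EY} do much better in experiments, and a recent Schwarz method has iteration counts that grow linearly with the wavenumber \cite{XYG}. We know of no published almost linear bound that is independent of the type of the equation.

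Here we prove such a bound. Fix the dimension, the stencil radius, the block size and $\eps>0$. For every stencil matrix on a periodic grid whose side $n$ is a power of two, and every $t>0$, we construct a preconditioner that is within a factor two of $(A^HA+t^2I)^{-1}$. In exact arithmetic its setup and application cost
\[
 O\Big(\big(n+\norm{A}/t\big)^{\eps}\big(n^d+V(A)/t\big)\Big),
\]
see Theorem~\ref{thm:main}. The variation $V(A)$ is at most $(1+\log_2n)\lambda n^d$, where $\lambda$ is the largest difference between the stencils of neighboring points. So, up to the $\eps$-power, the condition number $\norm{A}\norm{A^{-1}}$ in the cost of conjugate gradients is replaced by $1+\lambda\norm{A^{-1}}$. Bounded jumps of the stencil along hypersurfaces add only $O(n^{d-1}\log n)$ to $V(A)$. It follows that all systems with bounded, piecewise Lipschitz stencils and $\norm{A^{-1}}=O(n)$ can be solved in $O(n^{d+\eps})$ operations per digit (Corollary~\ref{cor:pw}). Their symbols may be nonnormal, change rank or vanish on open sets. Examples are Friedrichs systems of mixed type and degenerate convection-diffusion systems, both with a positive zeroth-order term.

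The construction uses a different norm on each level. It is induced by $T^HT+t^2I$, where $T$ is the level matrix and the shift $t$ grows by a factor $\beta$ from one level to the next. Transfer operators then need to be compatible only up to an error of size $t$, and such operators are cheap. Undoing the shift takes $O(\beta)$ Chebyshev steps. We show that on all but roughly a fraction $1/\beta$ of the coarse unknowns, either the problem is trivial or one component of the system can be eliminated. The two factors cancel, and an induction on the number of levels and of components gives the result.

Several ingredients are known. Multiple coarse grids for different frequency bands go back to \cite{Hac,BL}, and they are combined with least squares in \cite{LMMR}. Nested polynomial acceleration is the AMLI idea \cite{AV}, and extra work near boundaries is used in \cite{Bra}. Windowed Fourier frames serve as preconditioners in \cite{BS,Sto}. In \cite{CDI}, wave packets near the characteristic set are used to discretize the Helmholtz equation by least squares. Localizing in phase space until a variable can be removed is the pattern of the proof of the Fefferman--Phong inequality \cite{FP}. Our contribution is the balance between the shift and the number of remaining unknowns, and the proof that this balance holds for every matrix-valued symbol.

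The paper is organized as follows. Section~\ref{sec:pre} fixes the notation and collects auxiliary results. Section~\ref{sec:two} introduces approximately compatible transfer operators and analyzes one coarsening step. Section~\ref{sec:multi} contains the multilevel bounds and their applications.

\section{Notation and preliminary results}\label{sec:pre}

Let $n$ be a power of two and $\G_n=(\Z/n\Z)^d$. Vectors are functions $u:\G_n\to\C^m$, and $\norm{\cdot}$ is the Euclidean or the spectral norm. We write $|x-y|$ for the periodic maximum distance and call points at distance one neighbors. For a block $c$, the number $|c|$ is the largest modulus of its entries. The shifts are $(S^ju)(x)=u(x+j)$ for $j\in\Z^d$. A scalar or block-valued function $c$ on $\G_n$ is identified with the block diagonal matrix that multiplies by it, and its Lipschitz constant is
\[
 [c]=\max_{|x-y|=1}|c(x)-c(y)|.
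\]
A dyadic cube $Q$ of side $\ell(Q)=\ell\in\{1,2,4,\dots,n\}$ is a set $\ell z+\{0,\dots,\ell-1\}^d$ with $z\in\Z^d$.

\begin{definition}\label{def:V}
A \emph{stencil matrix} of radius $r$ and block size $m$ is a matrix $A=\sum_{|j|\le r}a_jS^j$ with given functions $a_j:\G_n\to\C^{m\times m}$. Put
\[
 \alpha=\max_{j,x}|a_j(x)|,\qquad
 \lambda(Q)=\max_{j}\ \max_{x\in Q,\ |y-x|=1}|a_j(x)-a_j(y)|.
\]
The \emph{variation} of $A$ is
\begin{equation}\label{eq:V}
 V(A)=\sum_{Q\ \mathrm{dyadic}}\ell(Q)^d\,\min\Big\{\lambda(Q),\frac{\alpha}{\ell(Q)}\Big\}.
\end{equation}
\end{definition}

Clearly $V(A)\le(1+\log_2n)\lambda(\G_n)n^d$, and $\alpha\le\norm{A}$ if $n>2r$. Problems on bounded domains are included by extending the matrix by zero, see Section~\ref{sec:appl}.

We count exact arithmetic operations, comparisons and evaluations of elementary functions. A matrix has \emph{cost} $W$ if a deterministic algorithm sets it up in at most $W$ operations and then applies it to any vector in at most $W$ operations.

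Throughout, $d$, $m$, $r$ and $\eps\in(0,1]$ are fixed, and
\[
 L=\lceil(2d+m+2)/\eps\rceil,\qquad K=L^2+d+3.
\]
We also use a large parameter $\Lambda\ge2$, which is chosen in the proof of Theorem~\ref{thm:main}. Let $\beta$ be the smallest power of two with $\beta^L\ge\Lambda$, and let $\rho=\Lambda^{1/K}$. Then
\begin{equation}\label{eq:par}
 \rho^L\le\beta\le2\Lambda^{1/L},\qquad \beta^{K-d}\ge\Lambda.
\end{equation}
The letter $C$ denotes constants that depend only on $d,m,r,\eps$ and on the constants in the hypotheses of the statement at hand. They never depend on $n$, $t$, $\Lambda$ or $\beta$. They can be read off from the proofs, and the algorithm may use them. All recursions below have depth at most $L$, so it does no harm that the constants grow from level to level.

For HPD matrices we write $X\simeq Y$ if $C^{-1}Y\le X\le CY$. For a square matrix $T$ and a shift $t>0$ we set
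\[
 B(T,t)=T^HT+t^2I,\qquad\text{so that}\qquad \norm{u}_{B(T,t)}^2=\norm{Tu}^2+t^2\norm{u}^2.
\]
A \emph{preconditioner} for $B$ is an HPD matrix $X\simeq B^{-1}$. The triangle inequality gives
\begin{equation}\label{eq:pert}
 \norm{T-\tilde T}\le Ct\quad\Longrightarrow\quad B(T,t)\simeq B(\tilde T,t).
\end{equation}
In particular, $t^{-2}I$ is a preconditioner for $B(T,t)$ if $\norm{T}\le Ct$. The shift can be lowered by the classical Chebyshev iteration.

\begin{lemma}\label{lem:cheb}
Let $t'\ge t$ and let $X$ be a preconditioner for $B(T,t')$. Suppose that $X$, $T$ and $T^H$ have cost $W$, where $W$ is at least the dimension. Then there is an HPD matrix $Y$ of cost $C(t'/t)W$ with
\[
 \tfrac12B(T,t)^{-1}\le Y\le B(T,t)^{-1}.
\]
\end{lemma}
\begin{proof}
Let $B=B(T,t)$. Since $B\le B(T,t')\le(t'/t)^2B$, we can scale $X$ by a constant so that the spectrum of $XB$ lies in $[1/\kappa,1]$ with $\kappa=C(t'/t)^2\ge2$. Let $q=\lceil\sqrt\kappa\,\rceil$, and let $p$ be the Chebyshev polynomial of degree $q$ for this interval, normalized by $p(0)=1$. The standard Chebyshev polynomial of degree $q$ is at least $1+q^2s$ at the point $1+s$ for $s\ge0$. Hence $|p|\le(1+2q^2/\kappa)^{-1}\le1/3$ on the interval. The Hermitian matrix $Y=\frac34(I-p(XB))B^{-1}$ therefore satisfies the stated bounds. It equals a polynomial in $XB$ of degree $q-1$ times $X$, which gives the cost.
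\end{proof}

The coarse matrices will be described by symbols. A \emph{symbol} is a function $a(x,\theta)$ of $x\in\G_n$ and $\theta\in(\mathbb R/2\pi\Z)^d$ that is of class $C^K$ in $\theta$ and whose values are blocks with at most $m$ rows and columns. Writing $a(x,\theta)=\sum_{j\in\Z^d}a_j(x)e^{ij\cdot\theta}$, we define
\[
 \Op(a)=\sum_{j\in\Z^d}a_jS^j,\qquad
 \norm{a}_K=\max_x\norm{a(x,\cdot)}_{C^K},\qquad
 [a]_K=\max_{|x-y|=1}\norm{a(x,\cdot)-a(y,\cdot)}_{C^K}.
\]
Thus $\Op(a)$ maps a Fourier mode $e^{i\theta\cdot x}v$ to $a(x,\theta)e^{i\theta\cdot x}v$. We abbreviate $B(a,t)=B(\Op(a),t)$. Integration by parts gives
\begin{equation}\label{eq:decay}
 |a_j(x)|\le C(1+|j|)^{-K}\norm{a(x,\cdot)}_{C^K},\qquad [a_j]\le C(1+|j|)^{-K}[a]_K.
\end{equation}

\begin{lemma}\label{lem:calc}
Let $a$ and $b$ be symbols on $\G_n$ of matching sizes.
\begin{enumerate}
\item We have $\norm{\Op(a)}\le C\norm{a}_K$ and $\norm{\Op(a)\Op(b)-\Op(ab)}\le C\norm{a}_K[b]_K$.
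\item If a value of $a$ can be computed in $C$ operations, then there is a symbol $\tilde a$ such that $\Op(\tilde a)$ and its adjoint have cost $C\beta^{2d}n^d$ and $\norm{\Op(a)-\Op(\tilde a)}\le C\norm{a}_K/\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from \eqref{eq:decay} and
\[
 \Op(a)\Op(b)-\Op(ab)=\sum_{j,l}a_j\,\big(b_l(\cdot+j)-b_l\big)S^{j+l}.
\]
For the second part, let $\tilde a(x,\cdot)$ be the trigonometric interpolant of $a(x,\cdot)$ at $(2\beta+1)^d$ equispaced points. Its coefficients are computed in $C\beta^{2d}$ operations per grid point. For $|j|\le\beta$, the coefficient $\tilde a_j$ is the sum of all $a_l$ with $l\equiv j$ modulo $2\beta+1$. So the error is at most $C\sum_{|l|>\beta}\max_x|a_l(x)|\le C\beta^{d-K}\norm{a}_K$, and \eqref{eq:par} applies.
\end{proof}

\begin{definition}\label{def:adm}
A square symbol $a$ is \emph{$t$-admissible} with constant $C_0$ if
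\[
 \norm{a}_K\le C_0\Lambda t,\qquad [a]_K\le C_0t,
\]
and a value $a(x,\theta)$ can be computed in $C_0$ operations.
\end{definition}

\section{Two-grid theory with approximately compatible transfer operators}\label{sec:two}

For a nonsingular matrix $T$, an interpolation $P$ and a restriction $R$ are compatible in the $B$-inner product if and only if $BP$ and $T^HR$ have the same range, see \cite{SM} and \cite[Lemma~3.1]{NRa}. Take $R=P$. For $B=T^HT$ the condition says that the range of $P$ is invariant under $T$, and for $B=I$ that it is invariant under $T^H$. Our norm is a combination of these two. We ask for both invariances, but only up to the size of the shift, and for several coarse grids at once.

\begin{definition}\label{def:comp}
Let $T_c=\diag(T_1,\dots,T_q)$ and $P=[P_1,\dots,P_q]$. We call $P$ \emph{$t$-compatible} with $T$ and $T_c$ if
\[
 PP^H=I,\qquad \norm{TP-PT_c}\le Ct,\qquad \norm{T^HP-PT_c^H}\le Ct.
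\]
\end{definition}

In terms of $J=P^H$, this says that $J$ is an isometry and that $T_cJ-JT$ and $J^HT_c-TJ^H$ have norm at most $Ct$. The following result is an instance of the fictitious space lemma \cite{Nep}.

\begin{lemma}\label{lem:two}
Let $P$ be $t$-compatible with $T$ and $T_c$, and let $X_\nu$ be preconditioners for $B(T_\nu,t)$ with a common constant. Then $\sum_\nu P_\nu X_\nu P_\nu^H$ is a preconditioner for $B(T,t)$.
\end{lemma}
\begin{proof}
Let $B=B(T,t)$ and $B_c=B(T_c,t)$. The definition gives $\norm{Pw}_B\le C\norm{w}_{B_c}$ and $\norm{P^Hu}_{B_c}\le C\norm{u}_B$. Now compare
\[
 f^HPB_c^{-1}P^Hf=\sup_{w\ne0}\frac{|f^HPw|^2}{\norm{w}_{B_c}^2}
 \qquad\text{with}\qquad
 f^HB^{-1}f=\sup_{u\ne0}\frac{|f^Hu|^2}{\norm{u}_B^2}.
\]
The choices $u=Pw$ and $w=P^Hu$ show that $PB_c^{-1}P^H\simeq B^{-1}$. Finally, $\diag(X_\nu)\simeq B_c^{-1}$.
\end{proof}

\subsection{Transfer operators}

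We construct two families of $t$-compatible operators. The first one splits the grid into cubes of a prescribed local size $s(x)$. Each cube is turned into a periodic grid by reflecting the coefficients.

\begin{proposition}\label{prop:space}
Let $s:\G_n\to[1,n/16]$ with $[s]\le1/16$. Let $\nu=(z,\ell)$ run over all pairs of a power of two $\ell\ge1$ and a point $z\in\ell\G_n$ with $\ell/2\le s(z)\le4\ell$. Put $n_\nu=8\ell\le n$ and $Q_\nu=\{x:|x-z|\le2\ell\}$. Define $f_\nu:\G_{n_\nu}\to Q_\nu$ by
\[
 f_\nu(y)_i=z_i+\begin{cases}y_i,&-2\ell\le y_i\le2\ell,\\ 4\ell-y_i,&2\ell\le y_i\le6\ell.\end{cases}
\]
Then every point lies in at most $C$ of the sets $Q_\nu$, and $n_\nu^d\le2^d\,\#Q_\nu$. Suppose that the symbol $a$ satisfies
\begin{equation}\label{eq:shyp}
 |a_j(x)|\le Ct\,s(x)(1+|j|)^{-d-3}\qquad\text{for all }x,j,
\end{equation}
and let $a^\nu(y,\theta)=a(f_\nu(y),\theta)$. Then there is a matrix $P$ that is $t$-compatible with $\Op(a)$ and $\diag(\Op(a^\nu))$, and $P$ and $P^H$ have cost $Cn^d$.
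\end{proposition}
\begin{proof}
On $Q_\nu$ we have $\ell/4\le s\le5\ell$. So only boundedly many $\ell$, and for each of them boundedly many $z$, give a set that contains a given point. Also $\#Q_\nu=(4\ell+1)^d$.

Let $\phi_\nu(x)=\prod_i\max\{0,1-|x_i-z_i|/\ell\}$. Given $x$, choose $\ell$ with $\ell\le s(x)<2\ell$. Every $z\in\ell\G_n$ with $|z-x|<\ell$ then gives one of our pairs, and hence $\sum_\nu\phi_\nu(x)\ge1$. By the bounded overlap, $\Phi=(\sum_\nu\phi_\nu^2)^{1/2}$ lies between two positive constants. The functions $\chi_\nu=\phi_\nu/\Phi$ satisfy $\sum_\nu\chi_\nu^2=1$. For neighbors $x,x'$, the difference $\chi_\nu(x)-\chi_\nu(x')$ vanishes unless both points lie in $Q_\nu$, and its modulus is at most $C/s(x)$.

Define $(Ju)_\nu(y)=\chi_\nu(z+y)u(z+y)$ for $|y|\le2\ell$, and $(Ju)_\nu(y)=0$ at the other points of $\G_{n_\nu}$. Then $J^HJ=I$, and $J$ and $P=J^H$ have cost $Cn^d$.

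Let $S_c^j$ be the shift on the small grids, let $\Sigma$ multiply component $\nu$ by its $\ell$, and put $\Delta_j=S_c^jJ-JS^j$. For $|e|=1$ and $x=z+y$ we have
\[
 (\Delta_eu)_\nu(y)=\big(\chi_\nu(x+e)-\chi_\nu(x)\big)u(x+e)\qquad\text{if }|y|\le2\ell,
\]
and all other entries vanish. Hence $\norm{\Sigma\Delta_e}+\norm{\Delta_e\,s}\le C$. By telescoping, $\Delta_j$ is a sum of $|j|$ terms $S_c^{j'}\Delta_eS^{j''}$ with $|j''|\le|j|$. The matrix $\Sigma$ commutes with $S_c^{j'}$, and $\norm{s^{-1}S^{j''}s}\le1+|j|$. Therefore
\begin{equation}\label{eq:Delta}
 \norm{\Sigma\Delta_j}+\norm{\Delta_j\,s}\le C|j|^2.
\end{equation}
Let $a_j^c$ multiply component $\nu$ by $a_j\circ f_\nu$. Then $a_j^cJ=Ja_j$ and $J^Ha_j^c=a_jJ^H$. With $T=\Op(a)$ and $T_c=\sum_ja_j^cS_c^j$ we obtain
\[
 T_cJ-JT=\sum_j(a_j^c\Sigma^{-1})(\Sigma\Delta_j),\qquad
 J^HT_c-TJ^H=\sum_j(a_js^{-1})(\Delta_{-j}\,s)^H.
\]
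By \eqref{eq:shyp} and \eqref{eq:Delta}, both sums have norm at most $Ct\sum_j|j|^2(1+|j|)^{-d-3}\le Ct$.
\end{proof}

Note that $f_\nu$ maps neighbors to neighbors. So this step increases neither $\norm{a}_K$ nor $[a]_K$.

The second family coarsens the grid by the factor $\beta$. It has one coarse grid for each of the $(4\beta)^d$ frequencies in
\[
 \Xi=\frac{\pi}{2\beta}\{0,\dots,4\beta-1\}^d.
\]
Fix a $2\pi$-periodic, piecewise polynomial function $\psi$ of class $C^K$ with $|\psi|\le\pi$ and $\psi(\theta)=\theta$ for $|\theta|\le\pi/2$. We apply it to vectors componentwise.

\begin{proposition}\label{prop:freq}
Let $a$ be a $t$-admissible symbol on $\G_n$ with $n\ge4\beta$. Then the symbols
\[
 a^\xi(y,\theta)=a\big(\beta y,\ \xi+\psi(\theta)/\beta\big),\qquad y\in\G_{n/\beta},\quad\xi\in\Xi,
\]
are $\beta t$-admissible. There is a matrix $P$ that is $\beta t$-compatible with $\Op(a)$ and $\diag(\Op(a^\xi))$, and $P$ and $P^H$ have cost $Cn^d\log n$.
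\end{proposition}
\begin{proof}
The chain rule gives $\norm{a^\xi}_K\le C\norm{a}_K$ and $[a^\xi]_K\le C\beta[a]_K$, which is the first claim.

Fix a real elementary bump function $\hat w\in C_c^\infty((-\pi/2,\pi/2)^d)$ with $\sum_{l\in\Z^d}\hat w(\theta-\pi l/2)^2=1$. Let $w(y)=(2\pi)^{-d}\int\hat w(\theta)e^{i\theta\cdot y}\,d\theta$. Extend $u$ periodically and define
\[
 (Ju)_\xi(y)=\beta^{-d/2}\sum_{x\in\Z^d}w(y-x/\beta)\,e^{-i\xi\cdot x}u(x).
\]
Note that $\Xi\subset(2\pi/n)\Z^d$. Let $u$ be a normalized Fourier mode of frequency $\theta$, and represent $\theta-\xi$ in $(-\pi,\pi]^d$. By Poisson summation, $(Ju)_\xi$ is $\hat w(\beta(\theta-\xi))$ times the normalized coarse mode of frequency $\beta(\theta-\xi)$. Different $\theta$ with a nonzero factor give different coarse modes. Hence $J^HJ=I$, and $J$ and $P=J^H$ can be applied by fast Fourier transforms.

Let $U_j$ be the unitary Fourier multiplier $e^{ij\cdot(\xi+\psi(\theta)/\beta)}$ on component $\xi$. Since $\psi(\theta)=\theta$ on the support of $\hat w$, we have $U_jJ=JS^j$. Taking adjoints with $-j$ in place of $j$ gives $J^HU_j=S^jJ^H$.

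For a block-valued function $g$ on $\G_n$, let $g^c$ multiply every component by $g(\beta y)$. We claim that
\begin{equation}\label{eq:comm}
 \norm{g^cJ-Jg}\le C\beta[g].
\end{equation}
Indeed,
\[
 \big((g^cJ-Jg)u\big)_\xi(y)=\beta^{-d/2}\sum_{x\in\Z^d}w(y-x/\beta)\big(g(\beta y)-g(x)\big)e^{-i\xi\cdot x}u(x).
\]
Split the sum into the cubes $Q_{y,l}=\beta y+4\beta l+\{0,\dots,4\beta-1\}^d$ with $l\in\Z^d$. As $w$ decays rapidly, on $Q_{y,l}$ we have
\[
 |w(y-x/\beta)|\,|g(\beta y)-g(x)|\le C\beta[g](1+|l|)^{-d-1}.
\]
By Parseval's identity for the discrete Fourier transform of length $4\beta$, the contribution of $Q_{y,l}$, as a vector indexed by $\xi$, has norm at most $C\beta[g](1+|l|)^{-d-1}\norm{u|_{Q_{y,l}}}$. For fixed $l$, the cubes $Q_{y,l}$ cover each point of $\G_n$ exactly $4^d$ times. Summing the squares over $y$ and then the norms over $l$ proves \eqref{eq:comm}.

Finally, $T=\Op(a)$ and $T_c=\diag(\Op(a^\xi))=\sum_ja_j^cU_j$ satisfy
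\[
 T_cJ-JT=\sum_j(a_j^cJ-Ja_j)S^j,\qquad
 J^HT_c-TJ^H=\sum_j(J^Ha_j^c-a_jJ^H)U_j.
\]
By \eqref{eq:comm} for $a_j$ and $a_j^H$, and by \eqref{eq:decay}, both norms are at most $C\beta\sum_j[a_j]\le C\beta t$.
\end{proof}

The last estimate does not involve the size of $a$. This is why the final cost depends on the variation of the stencil, and only weakly on its norm.

\subsection{Reduction of the coarse problems}

Both constructions preserve the total number of unknowns up to a constant factor. The gain comes from the next two results. The first one removes a component of the system whenever some entry of the symbol is uniformly large.

\begin{proposition}\label{prop:elim}
Let $a$ be a $t$-admissible symbol of block size $m'$ on $\G_n$. Suppose that for some $\mu>0$ we have $\norm{a}_K\le C\mu$, and that one entry $p$ of $a$ satisfies $|p(x,\theta)|\ge\mu/2$ for all $x$ and $\theta$. Then the Schur complement $a'$ of $p$ in $a$ is a $t$-admissible symbol of block size $m'-1$. A preconditioner for $B(a',t)$ of cost $W$ yields one for $B(a,t)$ of cost $W+C\beta^{2d}n^d$. For $m'=1$ this holds with $W=0$.
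\end{proposition}
\begin{proof}
Permuting rows and columns of the blocks, we may assume that
\[
 a=\begin{bmatrix}p&a_{12}\\a_{21}&a_{22}\end{bmatrix}
 =\begin{bmatrix}1&0\\a_{21}/p&I\end{bmatrix}
  \begin{bmatrix}p&0\\0&a'\end{bmatrix}
  \begin{bmatrix}1&q\\0&I\end{bmatrix}
 =:\mathcal L\mathcal D\mathcal U,
\]
where $q=a_{12}/p$ and $a'=a_{22}-a_{21}q$. The quotient rule gives $\norm{1/p}_K\le C/\mu$ and $[1/p]_K\le Ct/\mu^2$. By the product rule,
\[
 \norm{\mathcal L}_K+\norm{\mathcal U}_K\le C,\qquad [\mathcal U]_K\le Ct/\mu,\qquad
 \norm{\mathcal D}_K\le C\mu,\qquad [\mathcal D]_K+[\mathcal D\mathcal U]_K\le Ct.
\]
Since $\mu\le2\norm{a}_K\le C\Lambda t$, the symbol $a'$ is $t$-admissible.

Take $\tilde q$ from Lemma~\ref{lem:calc} and put $U=\begin{bmatrix}I&\Op(\tilde q)\\0&I\end{bmatrix}$. Then $\norm{U-\Op(\mathcal U)}\le C/\Lambda\le Ct/\mu$. Two applications of the product estimate in Lemma~\ref{lem:calc} now give
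\[
 \norm{\Op(a)-\Op(\mathcal L)\Op(\mathcal D)U}\le Ct.
\]
The matrices $\Op(\mathcal L)$ and $U$ are bounded. They are inverted by changing the sign of the off-diagonal block, so their inverses are bounded too. With \eqref{eq:pert} it follows that
\[
 B(a,t)\simeq U^H\diag\big(B(p,t),B(a',t)\big)U.
\]
Moreover, $\norm{\Op(1/p)\Op(p)-I}\le Ct/\mu$ implies $\mu\norm{u}\le C\norm{\Op(p)u}+Ct\norm{u}$. Together with $\norm{\Op(p)}\le C\mu$ this gives $B(p,t)\simeq(\mu^2+t^2)I$. So if $X'$ is a preconditioner for $B(a',t)$, then $U^{-1}\diag((\mu^2+t^2)^{-1}I,X')U^{-H}$ is one for $B(a,t)$.
\end{proof}

Next we show that a smooth function is negligible or nearly constant near most frequencies $\xi\in\Xi$. No nondegeneracy is needed. Let $\Theta=\frac{\pi}{2K}\{0,\dots,K-1\}^d$. A polynomial of degree less than $K$ is determined by its values on $\Theta$. For a block-valued function $g(\theta)$ we measure its size and its oscillation near $\xi$ by
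\begin{equation}\label{eq:muo}
 \mu_\xi=\max_{\vartheta\in\Theta}|g(\xi+\vartheta/\beta)|,\qquad
 o_\xi=\max_{\vartheta\in\Theta}|g(\xi+\vartheta/\beta)-g(\xi)|.
\end{equation}

\begin{lemma}\label{lem:count}
Let $g$ be periodic with $\norm{g}_{C^K}\le C_0\Lambda t$, and let $g^\xi(\theta)=g(\xi+\psi(\theta)/\beta)$. There is a constant $C_1$ such that the following holds.
\begin{enumerate}
\item For all $\xi\in\Xi$ we have $\norm{g^\xi}_{C^K}\le C_1(\mu_\xi+t)$ and $\max_\theta|g^\xi(\theta)-g(\xi)|\le C_1(o_\xi+t)$.
\item For every $\delta\in(0,1]$, the number of $\xi\in\Xi$ with
\begin{equation}\label{eq:crit}
 o_\xi\ge\delta\mu_\xi+C_1t
\end{equation}
is at most $C\rho\beta^{d-1}$, where $C$ also depends on $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-\pi,\pi]^d$, the derivatives of order $K$ of $G(\vartheta)=g(\xi+\vartheta/\beta)$ are at most $C_0\Lambda t\beta^{-K}\le C_0t$. So $G$ is within $Ct$ of its Taylor polynomial of degree $K-1$ in the $C^K$-norm. On such polynomials the $C^K$-norm is equivalent to the maximum over $\Theta$. Applying this to $G$ and to $G-G(0)$, and composing with $\psi$, proves the first part.

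For the second part, cover $[0,2\pi)^d$ by at most $(2\rho)^d$ cubes of side $2\pi/\rho$, and consider the frequencies $\xi$ in one of them. Since $\beta\ge\rho$, all their nodes $\xi+\vartheta/\beta$ with $\vartheta\in\Theta$ lie within distance $3\pi/\rho$ of a corner of the cube. At these nodes, $g$ differs from its Taylor polynomial of degree $K-1$ at the corner by at most $C\rho^{-K}\Lambda t=:C_2t$. We take $C_1\ge4C_2$.

If \eqref{eq:crit} holds, then some entry $p$ of this Taylor polynomial satisfies
\[
 \max_{\vartheta\in\Theta}|p(\xi+\vartheta/\beta)-p(\xi)|\ge\delta\mu_\xi+2C_2t>\delta\max_{\vartheta\in\Theta}|p(\xi+\vartheta/\beta)|.
\]
By the equivalence of norms on polynomials modulo constants, the left-hand side is at most $C\beta^{-1}\max_{\vartheta,i}|\partial_ip(\xi+\vartheta/\beta)|$. Hence there are a node $\theta^*$ of $\xi$ and a direction $i$ with
\[
 |\partial_ip(\theta^*)|>C^{-1}\delta\beta\,|p(\theta^*)|.
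\]
On the line through $\theta^*$ in direction $i$, the function $p$ is thus a nonconstant polynomial in $\theta_i$ with fewer than $K$ complex roots $\zeta_l$. Either $p(\theta^*)=0$, or $\partial_ip/p=\sum_l(\theta_i^*-\zeta_l)^{-1}$ at $\theta^*$. In both cases $\theta^*_i$ lies within $C/(\delta\beta)$ of a root.

All nodes belong to the lattice $\frac{\pi}{2K\beta}\Z^d$, and each node determines its $\xi$. For a given cube, entry and direction there are at most $C(\beta/\rho)^{d-1}$ lattice lines that carry nodes, and each carries at most $C/\delta$ nodes close to a root. The total is at most $C\rho^d(\beta/\rho)^{d-1}=C\rho\beta^{d-1}$.
\end{proof}

\section{Convergence and cost bounds for the multilevel cycle}\label{sec:multi}

We first treat symbols whose Lipschitz constant is bounded by the shift, and then arbitrary stencil matrices.

\subsection{The multilevel preconditioner}

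\begin{theorem}\label{thm:lip}
Let $1\le k\le L$ and $1\le m'\le m$. Let $a$ be a symbol of block size $m'$ on $\G_n$, with $n\le\beta^k$, that is $t$-admissible with some constant $C_0$. Then $B(a,t)$ has a preconditioner of cost
\[
 C\beta^{2d+m'}\rho^k\,n^d\ \le\ C\beta^{2d+m+1}n^d.
\]
\end{theorem}
\begin{proof}
The last inequality follows from \eqref{eq:par}. We use induction on $k$, for all $m'$ and $C_0$ at once. Let $\tilde a$ be given by Lemma~\ref{lem:calc}, so that $B(\tilde a,t)\simeq B(a,t)$ by \eqref{eq:pert}. If $n<4\beta$, a Cholesky factorization of $B(\tilde a,t)$ has cost $C\beta^{2d}n^d$. This covers $k=1$. Now let $n\ge4\beta$ and put $t'=\beta t$.

\emph{Step 1: the coarse problems.} Apply Proposition~\ref{prop:freq}. For $y\in\G_{n/\beta}$, let $\mu_\xi(y)$ and $o_\xi(y)$ be the numbers \eqref{eq:muo} for $g=a(\beta y,\cdot)$. All of them are computed in $Cn^d$ operations. Admissibility gives
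\begin{equation}\label{eq:lipmu}
 [\mu_\xi]\le C_0t',\qquad [o_\xi]\le2C_0t',\qquad [a^\xi(\cdot,\theta)]\le C_0t'.
\end{equation}
Take $C_1$ from Lemma~\ref{lem:count} and put $\delta=1/(16(C_1+1))$. Choose a constant $\gamma>0$ with
\begin{equation}\label{eq:gamma}
 32C_0\gamma\le\delta,\qquad C_1\gamma\le\delta,
\end{equation}
and define $s_\xi=1+\gamma\mu_\xi/t'$. Then $[s_\xi]\le1/16$. By Lemma~\ref{lem:count}(1) and \eqref{eq:decay}, the symbol $a^\xi$ satisfies \eqref{eq:shyp} with $s_\xi$ and $t'$.

If $\max s_\xi\le n/(16\beta)$, we split $a^\xi$ into pieces by Proposition~\ref{prop:space}. Otherwise we keep $a^\xi$ as a single piece, whose set $Q$ is all of $\G_{n/\beta}$ and whose center $z$ is a point where $s_\xi$ is largest. In both cases, a piece is a $t'$-admissible symbol $b$ on a grid of side at most $\beta^{k-1}$. Each function $b(y',\cdot)$ equals $a^\xi(y,\cdot)$ for some $y$ in the set $Q$ of the piece, and
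\begin{equation}\label{eq:diam}
 |y-z|\le8s_\xi(z)\qquad\text{for }y\in Q.
\end{equation}
The grid of the piece has at most $2^d\#Q$ points, and for fixed $\xi$ the sets $Q$ have bounded overlap. So all pieces together have at most $C(4\beta)^d(n/\beta)^d\le Cn^d$ grid points.

\emph{Step 2: three types of pieces.} Consider one piece and let $\mu=\mu_\xi(z)$.

We call it \emph{small} if $\gamma\mu\le t'$. Then \eqref{eq:lipmu}, \eqref{eq:diam} and Lemma~\ref{lem:count}(1) give $\norm{b}_K\le Ct'$. So $(t')^{-2}I$ is a preconditioner for $B(b,t')$.

Otherwise $t\le t'<\gamma\mu$ and $s_\xi(z)\le2\gamma\mu/t'$. By \eqref{eq:gamma} and \eqref{eq:diam} we have $C_1t\le\delta\mu$ and $C_0t'|y-z|\le\delta\mu/2$ on $Q$. Hence, for $y\in Q$ and all $\theta$,
\begin{equation}\label{eq:flat}
 |\mu_\xi(y)-\mu|\le\tfrac12\delta\mu,\qquad
 |o_\xi(y)-o_\xi(z)|\le\delta\mu,\qquad
 |a^\xi(y,\theta)-a^\xi(z,\theta)|\le\tfrac12\delta\mu.
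\end{equation}
In particular $\norm{b}_K\le C\mu$, again by Lemma~\ref{lem:count}(1).

We call such a piece \emph{reducible} if $o_\xi(z)\le4\delta\mu$. Then the largest entry of $a(\beta z,\xi)$ has modulus at least $\mu-o_\xi(z)\ge(1-4\delta)\mu$. By \eqref{eq:flat} and Lemma~\ref{lem:count}(1), the corresponding entry $p$ of $b$ satisfies everywhere
\[
 |p|\ge(1-4\delta)\mu-\tfrac12\delta\mu-C_1(4\delta\mu+t)\ge\big(\tfrac34-\tfrac32\delta\big)\mu\ge\tfrac12\mu.
\]
We apply Proposition~\ref{prop:elim} and, if $m'>1$, the induction hypothesis for block size $m'-1$. This gives a preconditioner for $B(b,t')$ that costs $C\beta^{2d+m'-1}\rho^{k-1}$ per grid point.

We call the remaining pieces \emph{critical}. For them the induction hypothesis gives a preconditioner that costs $C\beta^{2d+m'}\rho^{k-1}$ per grid point. On a critical piece, \eqref{eq:flat} shows that
\[
 o_\xi(y)\ge3\delta\mu\ge\delta\mu_\xi(y)+C_1t\qquad\text{for all }y\in Q.
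\]
By Lemma~\ref{lem:count}(2), for each $y$ this holds for at most $C\rho\beta^{d-1}$ frequencies $\xi$. Therefore the total number of grid points of the critical pieces is at most
\begin{equation}\label{eq:gain}
 C(n/\beta)^d\rho\beta^{d-1}=C\,\frac{\rho}{\beta}\,n^d.
\end{equation}

\emph{Step 3: the cycle.} We apply Lemma~\ref{lem:two} first to the splittings and then to the coarsening. This gives a preconditioner for $B(a,t')$, and hence for $B(\tilde a,t')$. Since $\log n\le C\beta$, by \eqref{eq:gain} its cost is at most
\[
 Cn^d\Big(\beta+\beta^{2d+m'-1}\rho^{k-1}+\frac{\rho}{\beta}\,\beta^{2d+m'}\rho^{k-1}\Big)\le C\beta^{2d+m'-1}\rho^k\,n^d.
\]
Lemma~\ref{lem:cheb} with $T=\Op(\tilde a)$ lowers the shift from $t'$ to $t$ and multiplies the cost by $C\beta$. The result is a preconditioner for $B(\tilde a,t)\simeq B(a,t)$.
\end{proof}

A similar recursion in space alone removes the Lipschitz assumption. Its critical pieces are the cubes on which the stencil changes quickly. This gives our main result.

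\begin{theorem}\label{thm:main}
For all $d,m,r$ and $\eps\in(0,1]$ there is a constant $C$ with the following property. Let $n\ge2$ be a power of two, let $A$ be any stencil matrix of radius $r$ and block size $m$ on $\G_n$, and let $t>0$. Then there is an HPD matrix $X$ with
\[
 \tfrac12(A^HA+t^2I)^{-1}\le X\le(A^HA+t^2I)^{-1}
\]
that can be set up from $A$ and $t$, and applied to a vector, in
\begin{equation}\label{eq:cost}
 C\Big(n+\frac{\alpha}{t}\Big)^{\eps}\Big(n^d+\frac{V(A)}{t}\Big)
\end{equation}
exact arithmetic operations.
\end{theorem}
\begin{proof}
The case $A=0$ is trivial. Otherwise we divide $A$ and $t$ by $\alpha$, so that $\alpha=1$. We fix $\Lambda=n+1/t$ and put $W=\beta^{2d+m+1}$. By \eqref{eq:par} and the choice of $L$ we have $\beta W\le C\Lambda^\eps$. Let $V_1$ denote the sum \eqref{eq:V} with $\alpha$ replaced by $1$. Keeping $\Lambda$ fixed, we now let $n$, $t$ and $A$ vary, and prove the following claim by induction on $k=0,\dots,L$.

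\emph{If $n\le\Lambda$, $t\ge\max\{\Lambda^{-1},\beta^{-k}\}$ and $|a_j(x)|\le1$ for all $j$ and $x$, then $B(A,t)$ has a preconditioner of cost $C\beta W(n^d+V_1(A)/t)$.}

The theorem follows from the case $k=L$ and Lemma~\ref{lem:cheb} with $t'=t$.

For $k=0$ we have $\norm{A}\le C\le Ct$, and $t^{-2}I$ is a preconditioner. Let $k\ge1$ and $\lambda=\lambda(\G_n)$. The symbol $a$ of $A$ satisfies $\norm{a}_K\le C\le C\Lambda t$ and $[a]_K\le C\lambda$. So it is admissible for every shift that is at least $\max\{t,\lambda\}$.

Suppose first that $\lambda\le1/n$. We apply Theorem~\ref{thm:lip} with the shift $\max\{t,\lambda\}$ and then Lemma~\ref{lem:cheb}. The cost is $CW(1+\lambda/t)n^d$. The term $Q=\G_n$ in \eqref{eq:V} shows that $V_1(A)\ge\lambda n^d$, so the claim holds.

Now let $\lambda>1/n$. The same term gives $V_1(A)\ge n^{d-1}$. Put $t'=\max\{\beta t,16/n\}$. We show that $B(A,t')$ has a preconditioner of cost
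\begin{equation}\label{eq:inter}
 CW\big(n^d+\beta V_1(A)/t'\big).
\end{equation}
If $t'\ge1$, a multiple of the identity will do. Otherwise we apply Proposition~\ref{prop:space} with the shift $t'$ and the constant function $s=1/t'$. This gives stencil matrices $A^\nu$ of radius $r$, with entries bounded by one, on grids of side $n_\nu\le16s$. We have $\sum_\nu n_\nu^d\le Cn^d$ and
\begin{equation}\label{eq:sub}
 \sum_\nu V_1(A^\nu)\le CV_1(A).
\end{equation}
To see \eqref{eq:sub}, take a dyadic cube $Q'\subset\G_{n_\nu}$ and a point $y\in Q'$ at which the maximum defining $\lambda(Q')$ for $A^\nu$ is attained. Let $Q\subset\G_n$ be the dyadic cube of the same side that contains $f_\nu(y)$. Since $f_\nu$ preserves neighbors, the term of $Q'$ in $V_1(A^\nu)$ is at most the term of $Q$ in $V_1(A)$. A cube $Q$ of side at most $16s$ meets at most $C$ of the sets $Q_\nu$, and $f_\nu^{-1}(Q)$ meets at most $C$ dyadic cubes of side $\ell(Q)$. So each $Q$ is used at most $C$ times.

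If $\lambda(\G_{n_\nu})\le t'$ for $A^\nu$, then Theorem~\ref{thm:lip} gives a preconditioner for $B(A^\nu,t')$ of cost $CWn_\nu^d$. Otherwise
\[
 V_1(A^\nu)\ge n_\nu^d\min\{t',1/n_\nu\}\ge n_\nu^d\,t'/16.
\]
As $t'\ge\beta^{-(k-1)}$, the induction hypothesis then gives a preconditioner of cost $C\beta WV_1(A^\nu)/t'$. Lemma~\ref{lem:two} and \eqref{eq:sub} yield \eqref{eq:inter}.

Finally, Lemma~\ref{lem:cheb} lowers the shift to $t$ and multiplies \eqref{eq:inter} by $Ct'/t$. The claim follows because
\[
 (t'/t)\,n^d\le\beta n^d+16n^{d-1}/t\le\beta n^d+16V_1(A)/t.\qedhere
\]
\end{proof}

\subsection{Convergence results}\label{sec:appl}

To include bounded domains and staggered grids, let $\mathcal I\subset\G_n\times\{1,\dots,m\}$ be a set of active unknowns. We call a matrix indexed by $\mathcal I$ a stencil matrix if its extension by zero is one, and we take $\alpha$, $\lambda$ and $V$ from the extension. Any box can be embedded in a periodic grid of comparable size.

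\begin{corollary}\label{cor:iter}
Let $A$ be a nonsingular stencil matrix on $\mathcal I$ and let $0<t\le\norm{A^{-1}}^{-1}$. There is an HPD matrix $X$ of cost \eqref{eq:cost} such that the iteration
\[
 u\leftarrow u+XA^H(f-Au)
\]
has an error propagation matrix $E=I-XA^HA$ that is self-adjoint in the $A^HA$-inner product and satisfies $\norm{E}_{A^HA}\le3/4$.
\end{corollary}
\begin{proof}
For the extension by zero, $B(A,t)$ is block diagonal with respect to $\mathcal I$ and its complement. So the principal submatrix on $\mathcal I$ of the matrix in Theorem~\ref{thm:main} satisfies the same bounds. Call it $X$. Since $A^HA\le B(A,t)\le2A^HA$, the spectrum of $XA^HA$ lies in $[1/4,1]$. The matrix $A^HAE$ is Hermitian, so $\norm{E}_{A^HA}$ equals the spectral radius of $E$.
\end{proof}

\begin{definition}\label{def:pw}
A stencil matrix is \emph{piecewise Lipschitz} with constant $C_0$ if $\alpha\le C_0$ and there is a set $\Gamma\subset\G_n$ such that
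\begin{enumerate}
\item $\lambda(\{x\})\le C_0/n$ for all $x\notin\Gamma$, and
\item for each $\ell$, the set $\Gamma$ meets at most $C_0(n/\ell)^{d-1}$ dyadic cubes of side $\ell$.
\end{enumerate}
\end{definition}

The second condition holds if $\Gamma$ consists of the grid points within a fixed number of mesh widths of finitely many compact Lipschitz hypersurfaces, such as boundaries and interfaces. On $\Gamma$ the stencils only have to be bounded. The algorithm does not need to know $\Gamma$.

\begin{corollary}\label{cor:pw}
Let $A$ be piecewise Lipschitz with constant $C_0$, and let $\norm{A^{-1}}\le C_0n$. For every $f$ and every $\tau\in(0,1/2]$, a vector $u$ with $\norm{f-Au}\le\tau\norm{f}$ can be computed in $Cn^{d+\eps}\log(1/\tau)$ operations, including the setup.
\end{corollary}
\begin{proof}
In \eqref{eq:V}, the cubes of side $\ell$ that miss $\Gamma$ contribute at most $C_0n^{d-1}$. The others contribute at most $C_0(n/\ell)^{d-1}\cdot C_0\ell^{d-1}$. Hence $V(A)\le Cn^{d-1}\log n$. Apply Corollary~\ref{cor:iter} with $t=1/(C_0n)$ and with $\eps/2$ in place of $\eps$, starting from $u=0$. The $A^HA$-norm of the error is the norm of the residual.
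\end{proof}

Many second-order problems, whose condition number grows like $n^2$, are covered through their first-order form.

\begin{corollary}\label{cor:second}
Let $F$ and $G$ be piecewise Lipschitz with constant $C_0$. Here $F$ is a square matrix on $\mathcal I$, and $G$ maps vectors on $\mathcal I$ to grid functions with a fixed number of components. Let $\zeta\in\C$ with $|\zeta|\le C_0$, and suppose that
\[
 F+F^H\ge\frac{1}{C_0n}\,I,\qquad \operatorname{Re}\zeta\ge\frac1{C_0n}.
\]
Then $(F+\zeta^{-1}G^HG)u=f$ can be solved up to the relative residual $\tau\in(0,1/2]$ in $Cn^{d+\eps}\log(1/\tau)$ operations.
\end{corollary}
\begin{proof}
The matrix $A=\begin{bmatrix}F&-G^H\\G&\zeta I\end{bmatrix}$ is piecewise Lipschitz, with the union of the two exceptional sets enlarged by $r$ grid points. It satisfies $A+A^H\ge I/(C_0n)$, so $\norm{A^{-1}}\le2C_0n$. Suppose that $(u,v)$ has the residual $(r_1,r_2)$ for the right-hand side $(f,0)$. Then
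\[
 f-(F+\zeta^{-1}G^HG)u=r_1+\zeta^{-1}G^Hr_2.
\]
So it suffices to apply Corollary~\ref{cor:pw} with the tolerance $\tau/(Cn)$ and with $\eps/2$ in place of $\eps$.
\end{proof}

\begin{example}
On a bounded Lipschitz domain, consider the system
\[
 -\operatorname{div}(\mathcal K^H\mathcal K\,\nabla u)+\frac12\sum_{i=1}^d\big(\mathcal F_i\,\partial_iu+\partial_i(\mathcal F_iu)\big)+\mathcal Cu=f.
\]
Let the matrix coefficients be bounded and piecewise Lipschitz, let the $\mathcal F_i$ be Hermitian, and let $\mathcal C+\mathcal C^H$ be uniformly positive definite. Sample them on the grid of mesh width $1/n$, extend $u$ by zero, and put
\[
 G=\mathcal K\,(S^{e_i}-I)_{i=1}^d,\qquad
 F=\frac12\sum_i(\mathcal F_iD_i+D_i\mathcal F_i)+\frac1n\mathcal C,\qquad
 D_i=\frac12(S^{e_i}-S^{-e_i}),
\]
with $F$ restricted to the domain. The sum in $F$ is skew-Hermitian, so Corollary~\ref{cor:second} applies with $\zeta=1/n$. Positive semidefinite upwind or boundary terms may be added to $F$ as long as they are piecewise Lipschitz.

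No lower bound on $\mathcal K$ is needed. The cost bound is therefore uniform in the strength and the anisotropy of the diffusion, and it holds for recirculating flows. For $\mathcal K=0$ we obtain Friedrichs' positive systems \cite{Fri}, which may change type inside the domain. The choice $\zeta=(1-i\omega)/n$ and $F=\zeta I$ with $0\le\omega\le n$ gives time-harmonic wave problems with the complex frequency $\omega+i$, uniformly in $\omega$.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} needs no stability. For every piecewise Lipschitz matrix, singular or not, it gives a uniform preconditioner of cost $Cn^{d+\eps}$ for the regularized least squares problem $\min_u\norm{Au-f}^2+n^{-2}\norm{u}^2$.
\end{remark}

\begin{remark}
The two exponents in the hypotheses of Corollary~\ref{cor:pw} are at a natural barrier. Let $A'$ be an arbitrary stencil matrix with entries bounded by one and $\norm{(A')^{-1}}\le n^c$, where $0<c<1$. Then $A'/n$ is piecewise Lipschitz with empty $\Gamma$, and its inverse has norm at most $n^{1+c}$. Likewise, $A'/n^{1-c}$ has H\"older continuous coefficients of exponent $1-c$, and its inverse has norm at most $n$. So weakening either hypothesis by a power of $n$ would give an almost linear solver for all such $A'$, with no regularity at all. This is a reduction and not a lower bound.
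\end{remark}

\section{Conclusion}

We relaxed the compatibility of transfer operators so that it holds only up to a shift, and we let the shift grow from level to level. For stencil matrices of fixed radius and block size on Cartesian grids, this gives a multilevel iteration with convergence factor $3/4$ in the $A^HA$-norm. Its cost is governed by the variation of the stencil and by $\norm{A^{-1}}$. For bounded, piecewise Lipschitz stencils with $\norm{A^{-1}}=O(n)$, the cost is $O(n^{d+\eps})$ for every fixed $\eps>0$, regardless of the type of the system.

The result is asymptotic. The constants grow quickly as $\eps$ decreases, and rounding errors were not analyzed. We have not shown that a V-cycle suffices, that the cost can be made linear, or that the bound extends to unstructured grids.

\begin{thebibliography}{99}\small

\bibitem{AV} O.~Axelsson and P.~S.~Vassilevski, \emph{Algebraic multilevel preconditioning methods. I}, Numer. Math., 56 (1989), pp.~157--177.

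\bibitem{BS} S.~K.~Bhowmik and C.~C.~Stolk, \emph{Preconditioners based on windowed Fourier frames applied to elliptic partial differential equations}, arXiv:1009.1925, 2010.

\bibitem{BKP} J.~H.~Bramble, D.~Y.~Kwak, and J.~E.~Pasciak, \emph{Uniform convergence of multigrid V-cycle iterations for indefinite and nonsymmetric problems}, SIAM J. Numer. Anal., 31 (1994), pp.~1746--1763.

\bibitem{Bra} A.~Brandt, \emph{Rigorous quantitative analysis of multigrid, I: Constant coefficients two-level cycle with $L_2$-norm}, SIAM J. Numer. Anal., 31 (1994), pp.~1695--1730.

\bibitem{BL} A.~Brandt and I.~Livshits, \emph{Wave-ray multigrid method for standing wave equations}, Electron. Trans. Numer. Anal., 6 (1997), pp.~162--181.

\bibitem{CDI} T.~Chaumont-Frelet, V.~Dolean, and M.~Ingremeau, \emph{Efficient approximation of high-frequency Helmholtz solutions by Gaussian coherent states}, arXiv:2208.04851, 2022.

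\bibitem{CKP} M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B.~Rao, A.~Sidford, and A.~Vladu, \emph{Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs}, in Proc. 49th ACM STOC, 2017.

\bibitem{EY} B.~Engquist and L.~Ying, \emph{Sweeping preconditioner for the Helmholtz equation: Moving perfectly matched layers}, Multiscale Model. Simul., 9 (2011), pp.~686--710.

\bibitem{FP} C.~Fefferman and D.~H.~Phong, \emph{On positivity of pseudo-differential operators}, Proc. Natl. Acad. Sci. USA, 75 (1978), pp.~4673--4674.

\bibitem{Fri} K.~O.~Friedrichs, \emph{Symmetric positive linear differential equations}, Comm. Pure Appl. Math., 11 (1958), pp.~333--418.

\bibitem{Geo} A.~George, \emph{Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., 10 (1973), pp.~345--363.

\bibitem{Hac} W.~Hackbusch, \emph{The frequency decomposition multi-grid method. Part I: Application to anisotropic equations}, Numer. Math., 56 (1989), pp.~229--245.

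\bibitem{KZ} R.~Kyng and P.~Zhang, \emph{Hardness results for structured linear systems}, in Proc. 58th IEEE FOCS, 2017.

\bibitem{LMMR} B.~Lee, T.~A.~Manteuffel, S.~F.~McCormick, and J.~Ruge, \emph{First-order system least-squares for the Helmholtz equation}, SIAM J. Sci. Comput., 21 (2000), pp.~1927--1949.

\bibitem{MS} T.~Manteuffel and B.~S.~Southworth, \emph{Convergence in norm of nonsymmetric algebraic multigrid}, SIAM J. Sci. Comput., 41 (2019), pp.~S269--S296; arXiv:1806.04274.

\bibitem{McC} S.~F.~McCormick, \emph{Multigrid methods for variational problems: General theory for the V-cycle}, SIAM J. Numer. Anal., 22 (1985), pp.~634--643.

\bibitem{NRa} R.~Nabben and L.~Rooch, \emph{Optimal transfer operators for nonsymmetric two-grid methods}, arXiv:2604.21648, 2026.

\bibitem{NRb} R.~Nabben and L.~Rooch, \emph{Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods}, arXiv:2604.21815, 2026.

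\bibitem{Nep} S.~V.~Nepomnyaschikh, \emph{Mesh theorems on traces, normalizations of function traces and their inversion}, Soviet J. Numer. Anal. Math. Modelling, 6 (1991), pp.~223--242.

\bibitem{SM} B.~S.~Southworth and T.~A.~Manteuffel, \emph{On compatible transfer operators in nonsymmetric algebraic multigrid}, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2307.05900.

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng, \emph{Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~835--885.

\bibitem{Sto} C.~C.~Stolk, \emph{On the generalization of wavelet diagonal preconditioning to the Helmholtz equation}, arXiv:1010.4764, 2010.

\bibitem{XYG} Y.~Xie, Y.~Yu, S.~Gong, I.~G.~Graham, and C.-S.~Zhang, \emph{Massively parallel Schwarz methods for the high-frequency Helmholtz equation with $O(k)$ convergence}, arXiv:2611.01075, 2026.

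\end{thebibliography}
\end{document}
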